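\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\clip}{\operatorname{clip}}

\title{Federated Wasserstein Distances\\Beyond the Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized federated learning methods that couple clients through the
1-Wasserstein distance between their datasets must obtain this distance while
the data stay in place. On a general data space with $N$ points, the best known
guarantee with sublinear communication loses a factor $O(\log N)$, and no
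embedding into $\ell_1$ does better. We show that an interactive protocol loses
exponentially less. On \emph{every} $N$-point metric space, two clients with
$n$ records each can estimate their distance within a factor
$(\log\log N)^{O(1)}$ by exchanging $N^{o(1)}(\log n)^{O(1)}$ bits. For bounded
Euclidean data of any dimension, $n^{o(1)}$ bits give a factor
$(\log\log n)^{O(1)}$, up to an inverse polylogarithmic additive error. The
protocol simulates a momentum dynamics on Lipschitz functions. Conservation of
energy forces its time-averaged gradient to be a cheap transport flow, and each
entry of this flow can be computed from few samples.
\end{abstract}

\section{Introduction}

A client in personalized federated learning benefits from peers whose data
resemble its own, so a method must first find out how similar the clients are.
\citet{Erickson25} bound the distance between the ideal models of two clients
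by the 1-Wasserstein distance $\W$ between their distributions. Their method,
\textsc{Karula}, accordingly imposes constraints
$\|\theta_i-\theta_j\|_2^2\le tD_{ij}$, where $D_{ij}$ stands in for the
Wasserstein distance between the two datasets. To avoid moving the data, they
take $D_{ij}$ to be the $\ell_1$ distance between two dataset embeddings.

No approximation factor is proved for this surrogate, and the whole approach has
a known limit. If the data space has $N$ points, an embedding of $\W$ into
$\ell_1$ can be forced to have distortion $\Omega(\log N)$, however long the
embedding is \citep{Khot06,Gartland26}. For binary feature vectors this is a
loss proportional to the number of features, which is no better than ignoring
the geometry and using total variation. To our knowledge, no protocol of any
kind was known to achieve a factor $o(\log N)$ with $N^{1-\Omega(1)}$ bits, even
on the Hamming cube. This leaves open a question on which Wasserstein-based
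personalization depends:
\begin{center}
\it How accurately can two clients learn their Wasserstein distance\\
while exchanging far less than their data?
\end{center}

\paragraph{Contributions.}
\begin{itemize}
\item We give a protocol with approximation factor $(\log\log N)^{O(1)}$ and
communication $N^{o(1)}(\log n)^{O(1)}$ (Theorem~\ref{thm:main}). The error is
purely multiplicative. Nothing is assumed about the dimension or aspect ratio
of the metric, or about the datasets.

\item We reduce transport on an arbitrary metric to transport on a space where
only $(\log\log N)^{O(1)}$ distance scales matter
(Theorem~\ref{thm:reduction}).

\item For such spaces we give an algorithm that halves the cost of any flow
that is far from optimal (Theorem~\ref{thm:halving}). It takes $o(\log N)$
steps, few enough that its output can be sampled without ever being written
down (Theorem~\ref{thm:local}).
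\end{itemize}

\paragraph{Notation.} For a signed measure $\xi$ on a finite metric space,
$\|\xi\|_1$ is the sum of its absolute values. If $\xi$ has total mass zero,
$\|\xi\|=\max\{\ip{f,\xi}: f\text{ is 1-Lipschitz}\}$ is its transport norm. A
\emph{flow} $F$ gives a mass $F_e\ge0$ to each arc $e$ in a finite list. An arc
has a head $a_e$ and a different tail $b_e$, and parallel arcs are allowed. We
write
\[
\dv F=\sum_eF_e(\mathbf 1_{a_e}-\mathbf 1_{b_e}),\qquad
\cost F=\sum_eF_e\,d(a_e,b_e),\qquad |F|=\sum_eF_e .
\]
By Kantorovich--Rubinstein duality, $\|\xi\|$ is the least cost of a flow with
divergence $\xi$. The function $\clip$ projects onto $[-1,1]$, and
$t^\pm=\max\{\pm t,0\}$. Logarithms are natural, and implicit constants are
absolute unless stated otherwise.

\section{Related work}

\paragraph{Similarity between clients.} \citet{Even22} study the sample
complexity of personalization in terms of distances between client
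distributions. The surrogate of \citet{Erickson25} builds on linear optimal
transport embeddings \citep{Kolouri21}. \citet{Rakoto24} compute Wasserstein
distances interactively by exchanging interpolating measures. Our concern is the
worst-case trade-off between bits and accuracy.

\paragraph{Embeddings and sketches.} Random tree embeddings give a factor
$O(\log N)$ with polylogarithmic communication on any metric
\citep{Charikar02,FRT04}. This distortion is optimal among embeddings into
$\ell_1$ for the cube \citep{Khot06} and for all grids of dimension at least two
\citep{GO26,Gartland26}. Better factors are known in low dimension. With about
$N^\epsilon$ bits one obtains $O(1/\epsilon)$ on the planar grid
\citep{Andoni09} and $O(D/\epsilon)$ in doubling dimension $D$ \citep{Li10},
but $D$ can be of order $\log N$. For $n$-point sets in high-dimensional
$\ell_1$ or $\ell_2$, \citet{Chen22} obtain $\widetilde O(\log n)$ with two
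rounds of polylogarithmic sketches. In the other direction, \citet{Andoni08}
show that a factor $\lambda$ on the cube requires $\Omega(\log N/\lambda)$ bits.

\paragraph{Techniques.} Improving a crude hierarchical routing by a first-order
method follows \citet{Sherman17a}. The quadratic tilt in our potential is
adapted from area convexity \citep{Sherman17b,Jambulapati19}, although our
potential is not concave in its main variable. We handle this by averaging the
gradient along each step, as in \citet{Cutkosky23}. Evaluating a shallow
iteration locally goes back to \citet{Parnas07}. \citet{Kapralov20} combine this
with sampling for matchings, and \citet{Beretta25} implement multiplicative
weights implicitly for transport. Our reduction uses the landmarks of
\citet{Thorup05}, portals in the manner of \citet{Arora98}, and the idea from
\citet{Andoni09} of splitting a transport problem into a few groups of scales.

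\section{Proposed method}

\subsection{Main idea}

Two clients know a metric space $(X,d)$ with $N\ge16$ points, such as a
vocabulary or a quantized feature space. Each holds a multiset of $n$ points of
$X$. Unequal sizes can be equalized by repeating records. If $\sigma$ is the
difference of the two count vectors, the distance between the empirical
distributions is $\W=\|\sigma\|/n$. The clients share random bits and may
exchange any number of messages, directly or through a server. We count only the
bits sent.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $k\ge2$ be an
integer and $\lambda=(k\log\log N)^C$. For every $N$-point metric space there is
a protocol that exchanges at most $N^{1/k}e^{\lambda}(\log 2n)^C$ bits and, for
any two datasets of size $n\ge2$, outputs a number $\widehat{\mathcal W}$ such
that
\[
\W\le\widehat{\mathcal W}\le\lambda\,\W
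\]
with probability at least $2/3$. In particular, $k=\lceil\log\log N\rceil$ gives
a factor $(\log\log N)^{O(1)}$ with $N^{O(1/\log\log N)}(\log 2n)^{O(1)}$ bits.
\end{thm}

The success probability can be raised by taking medians. For Euclidean data the
dependence on the ambient space disappears.

\begin{cor}\label{cor:euclid}
Fix $a>0$, and let both datasets lie in the unit ball of a Euclidean space of
any dimension. With $n^{O(1/\log\log n)}$ bits the clients can compute
$\widehat{\mathcal W}$ such that, with probability at least $2/3$,
\[
\W\le\widehat{\mathcal W}\le(\log\log n)^{O(1)}\,\W+(\log n)^{-a}.
\]
If distinct points of the two datasets are at least $(\log n)^{-a}$ apart, the
additive term can be dropped. Here $n$ is sufficiently large and the constants
may depend on $a$.
\end{cor}

All proofs are in Appendix~\ref{sec:proofs}. The protocol constructs a sequence
of flows of decreasing cost and reports the cost of the last one. These flows
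are too large to send, so each is represented by a \emph{sampler}. Given weights
$w_e\ge0$ with $\sum_ew_eF_e>0$, a sampler for $F$ returns an independent random
arc $e$ with probability proportional to $w_eF_e$. The sampler for each flow
calls the sampler for the previous one. Only the first sampler communicates,
using the following standard operations, which we call \emph{queries}.

\begin{lem}\label{lem:query}
Suppose the clients hold integer vectors with $N^{O(1)}$ entries in $[-n,n]$,
whose difference is $z$. Let $w\ge0$ be known to both, and let $0<\beta<1/2$.
With $(\log(nN)/\beta)^{O(1)}$ bits they can estimate $\sum_iw_i|z_i|$ within a
factor $1\pm\beta$, with failure probability at most $\beta/N^3$. If this sum is
positive, they can also draw $i$ with probability proportional to $w_i|z_i|$, up
to total variation error $\beta$, and learn $z_i$.
\end{lem}

\subsection{Reducing the number of scales}

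Call a metric space with a root $o$ \emph{flat} if it has diameter $1$ and every
other point is at distance $1$ from $o$. Ignoring distances below $2^{-J}$ in
such a space changes $\|\dv F\|$ by only $O(2^{-J}|F|)$. The next result
therefore leaves just $J$ relevant scales.

\begin{thm}\label{thm:reduction}
Let $\sigma\ne0$, $2\le k\le\log N$ and $J=\lceil C_0k\log\log N\rceil$, where
$C_0$ is a sufficiently large constant. Using shared randomness, the clients can
agree on a flat space $Y$ with at most $2kN+1$ points and define a random flow
$F$ on the arcs to and from its root such that, with probability at least $0.9$,
\[
\tfrac1{10}\|\sigma\|\le\|\dv F\|\le O(k^2)\|\sigma\|,\qquad
|F|\le2^{J/2}\|\sigma\| .
\]
One call to a sampler for $F$ takes $N^{O(1/k)}2^{O(J)}$ queries in expectation,
each with accuracy $2^{-O(J)}$. The same number suffices to estimate $|F|$
within a factor $2$ with probability $0.99$.
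\end{thm}

The proof covers $X$ by nested cells, each with about $N^{1/k}$ portals at most.
Inside a cell, $\sigma$ is replaced by a measure on the portals. Moving each
point to its nearest portal could turn many short moves into long ones. We
instead fit the replacement against the Lipschitz functions interpolated from
the portals. This class is small enough to be tested with few samples.

\subsection{Algorithm}\label{ssec:algorithm}

In this subsection and the next section, $Y$ is a metric space with at most $N$
points whose nonzero distances lie in $[1,2^{J-1}]$, and $o\in Y$. We assume that
$J$ exceeds a large absolute constant and that $\log N\le2^J$. The input is a
nonzero flow $F$ on $Y$ and a number of steps $1\le T\le2^J$. Set
\[
\gamma=J^{-2},\qquad \eta=J^{-5},\qquad \delta=e^{-J^3},\qquad
A=\log N+4T+J^3,\qquad \tau_j=2^{j-1}/A .
\]

\paragraph{A family of Lipschitz functions.} Form a tree whose root has level
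$J$ and location $o$. For $0\le j<J$, every node of level $j+1$ has one child of
level $j$ located at each point of $Y$. A node $p$ of level $j$ has location
$z_p$, parent $\bar p$ and temperature $\tau_p=\tau_j$. Vectors are indexed by
the non-root nodes, and operations on them are coordinatewise. Let
$\omega_j(\cdot\mid x)$ be the distribution on $Y$ proportional to
$e^{-d(x,\cdot)/\tau_j}$. For a vector $v$, put $f_p(x;v)=0$ at the leaves, and
for $p$ of level $j+1$ put
\begin{equation}\label{eq:softmin}
f_p(x;v)=-\tau_j\log\sum_{q:\,\bar q=p}\omega_j(z_q\mid x)\,
e^{-(v_q+f_q(x;v))/\tau_j}.
\end{equation}
Write $f$ for the function at the root. Each pair $(x,v)$ defines a random walk
down the tree that moves from $p$ to its child $q$ with probability
\begin{equation}\label{eq:transition}
\omega_j(z_q\mid x)\,e^{-(v_q+f_q(x;v)-f_p(x;v))/\tau_j}.
\end{equation}
Let $K(p\mid x;v)$ be the probability that the walk visits $p$. The chain rule
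gives $\partial f(x;v)/\partial v_p=K(p\mid x;v)$. We will see that
$f(\cdot;v)$ is $2J$-Lipschitz for every $v$.

\paragraph{The potential.} Each arc $e$ gives two \emph{particles} $i$, both
with mass $F_i=F_e$ and length $\ell_i=d(a_e,b_e)$. One has position $x_i=a_e$
and sign $s_i=1$, and the other has $x_i=b_e$ and $s_i=-1$. Put
$\theta_{ip}=\min\{\ell_i,\tau_p\}$. For a position vector $u$ and a velocity
vector $y$ with $\|y\|_\infty\le1$, particle $i$ uses the tilted vector
$v^i_p=u_p+s_i\gamma\theta_{ip}y_p^2$. Writing $K_i(p)=K(p\mid x_i;v^i)$, define
\[
G(u,y)=\sum_iF_is_if(x_i;v^i),\quad
g_p(u,y)=\sum_iF_is_iK_i(p),\quad
m_p(u,y)=\sum_iF_i\theta_{ip}K_i(p).
\]
Then $\nabla_uG=g$ and $\nabla_yG=2\gamma my$. If every particle sends its
signed mass to the root along the reverse of its walk, $g_p$ is the net flow
from $z_p$ to $z_{\bar p}$. A small time average of $g$ thus gives a cheap flow.

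Algorithm~\ref{algo:halve} accumulates $g$ in a momentum vector $Q$ and moves
$u$ with the corresponding velocity. Step $t$ uses the maps
\[
\bar g^t(y)=\int_0^1g(u^{t-1}+r\eta\tau y,\,y)\,dr,\qquad
m^t(y)=m(u^{t-1}+\eta\tau y,\,y),
\]
\[
\Psi_t(y)=\clip\left(\frac{Q^{t-1}+\eta\tau\bar g^t(y)}{2\gamma m^t(y)}\right).
\]

\begin{algorithm}[ht]
\caption{Halving the cost of a flow}\label{algo:halve}
\begin{algorithmic}
\STATE \textbf{Setup:} $u^0=Q^0=0$ and $\mu_p=\sum_iF_iK(p\mid x_i;0)$. Every
value of $\bar g^t$ and $m^t$ below is replaced by an estimate.
\FOR{$t=1,\dots,T$}
\STATE Starting from $y=0$, apply $y\leftarrow\Psi_t(y)$ a total of $2J^3$
times. Call the result $y^t$.
\STATE Set $u^t=u^{t-1}+\eta\tau y^t$ and $Q^t=Q^{t-1}+\eta\tau\bar g^t(y^t)$.
\ENDFOR
\STATE Set $\phi=Q^T/(\eta T\tau)$.
\STATE \textbf{Output:} the flow $F'$ with two arcs for each node $p$ satisfying
$0<d(z_p,z_{\bar p})\le3A\tau_p$. The arc with head $z_p$ and tail $z_{\bar p}$
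has mass $\phi_p^++\delta\mu_p$, and its reverse has mass
$\phi_p^-+\delta\mu_p$.
\end{algorithmic}
\end{algorithm}

\paragraph{Communication complexity.} The protocol applies
Algorithm~\ref{algo:halve} $J$ times to the flow of
Theorem~\ref{thm:reduction}. Each application multiplies the price of a sample
by $e^{O(TJ^7)}$, so we can afford $T\approx\log N/(kJ^8)$ steps in each.

\section{Convergence analysis}

Call the estimates \emph{accurate} if, at every evaluation, the errors in
$m^t_p(y)$ and in $\tau_p\bar g^t_p(y)$ are at most $\delta m^t_p(y)$.

\begin{thm}\label{thm:halving}
Let $\kappa=3AJ/(\eta T)$. If the estimates are accurate, the output of
Algorithm~\ref{algo:halve} satisfies
\[
\cost F'\le\tfrac12\cost F+16\kappa^2\|\dv F\|,\qquad
\|\dv F'-\dv F\|\le\sqrt\delta\,\cost F .
\]
\end{thm}

The reason is that $G(u,0)$ integrates a $2J$-Lipschitz function against
$\dv F$. However far $u$ travels, the dynamics can draw at most $2J\|\dv F\|$
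units of energy from this potential. The momentum therefore stays bounded, and
the average gradient decays like $1/T$. The factor $\log N$ enters $\kappa$ only
through $A/T$. For our choice of $T$, this makes $\kappa$ polynomial in $k$ and
$J$.

\begin{thm}\label{thm:local}
Suppose $F$ has at most $2N^{J+1}$ arcs and is given by a sampler. The estimates
in Algorithm~\ref{algo:halve} can be generated so that they are all accurate
with probability at least $1-\delta$, and so that each of the following takes
$e^{O(TJ^7)}$ calls to the sampler for $F$:
\begin{enumerate}
\item one call to a sampler for $F'$;
\item estimating $\cost F'/\cost F$ within $\pm\delta$ with probability
$1-\delta$.
\end{enumerate}
\end{thm}

\section{Discussion}

The factor $\log N$ that limits dataset embeddings can be avoided on every data
space with subpolynomial communication. Running the protocol for each pair of
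clients gives parameters $D_{ij}$ that, with high probability, are never below
the empirical Wasserstein distances and exceed them by at most
$(\log\log N)^{O(1)}$. They can be used in the constraints of
\citet{Erickson25} without changing the training algorithm. For bounded features
and categorical labels, the ground metric of that work is Euclidean up to a
constant factor, so Corollary~\ref{cor:euclid} applies to it.

\paragraph{Limitations and extensions.} We do not obtain a constant factor, and
we prove no matching lower bound. The results are asymptotic. We have not
optimized the exponent $C$, which is large, and the protocol is not practical as
stated. It uses many rounds, and it reveals some individual counts, so it gives
no privacy guarantee. Finally, it estimates distances between datasets. Passing
to population distributions adds the usual sampling error.

\section*{AI Use Statement}
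This paper, including its proofs, was written by an AI system.

\appendix
\section{Proof of theoretical results}\label{sec:proofs}

We use two conventions. First, a random quantity is computed only when it is
first needed, and is then stored. This has the same law as computing all
quantities in advance, so we analyze the latter process. Both clients see every
query result and carry out all other steps in the same way. Second, we analyze
rejection sampling as if it ran until acceptance. In the protocol, a loop whose
acceptance probability is guaranteed to be at least $\alpha$ is stopped after
$\lceil e^{J^3}/\alpha\rceil$ trials. This fails with probability at most
$\exp(-e^{J^3})$ per loop. The protocol runs at most $\exp(2^{O(J)})$ loops, so
the total failure probability is negligible.

\subsection{Proof of Lemma~\ref{lem:query}}

Sort the coordinates by weight. A binary search with randomized equality tests
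finds the largest weight $w_*$ of a coordinate with $z_i\ne0$, or shows that the
sum is zero. Delete the heavier coordinates. If there are $I$ coordinates, round
the remaining weights down to multiples of $\beta w_*/(100nI)$. The total change
in the numbers $w_i|z_i|$ is at most $\beta/50$ times their sum. After scaling,
$(w_iz_i)_i$ is a difference of integer vectors with entries bounded by
$(nN/\beta)^{O(1)}$. The $\ell_1$ sketch of \citet{Indyk06} estimates the norm
of such a difference, or of any subvector, with the stated number of bits. To
sample, repeatedly split the index set in half and choose a half in proportion
to its norm, estimated with accuracy $\beta/(10\log_2 2I)$. Then exchange the
two entries at the chosen index. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

We use two known facts about metrics with at most $N$ points, valid for some $L$
with $8\le L=O(\log N)$.
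\begin{itemize}
\item For each $R>0$ there is a random partition $\mathcal P_R$ into sets of
diameter at most $R/8$ that separates any $x,x'$ with probability at most
$Ld(x,x')/R$ \citep{Bartal96}. Let $\mathcal P_0$ be the partition into
singletons.
\item There is a random tree on the points, with edge lengths given by $d$, in
which the expected distance between any $x,x'$ is at most $Ld(x,x')$
\citep{FRT04,Gupta01}.
\end{itemize}
Put $\varepsilon=2^{-J}$ and $\Delta=\lceil6N^{1/k}\log N\rceil$.

\paragraph{Landmarks.} There are sets $X=S_0\supseteq\dots\supseteq S_k$ with
$|S_k|=1$ such that, for all $x$ and all $h<k$, fewer than $\Delta$ points of
$S_h$ are at distance less than $d(x,S_{h+1})$ from $x$. Indeed, let $S_h$
consist of the first $\lceil N^{1-h/k}\rceil$ points in a random order. Given
$S_h$, the set $S_{h+1}$ misses the $\Delta$ points of $S_h$ nearest to $x$ with
probability at most $e^{-\Delta N^{-1/k}/2}\le N^{-3}$, and a union bound
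applies. Fix such sets and write $r_h(x)=d(x,S_h)$.

Draw $\alpha$ uniformly from $[0,1)$. Let $\rho_h(x)$ be $r_h(x)$ rounded up to
the set $\{0\}\cup\{2^{\alpha+i}:i\in\mathbb Z\}$. Two positive numbers $r,r'$
are rounded differently with probability at most $|\log_2(r/r')|$. Since $r_h$
is 1-Lipschitz, treating the cases $d(x,x')\ge r_h(x)/2$ and $d(x,x')<r_h(x)/2$
separately gives
\begin{equation}\label{eq:round}
\E\big[\rho_h(x)\mathbf 1\{\rho_h(x)\ne\rho_h(x')\}\big]\le6\,d(x,x').
\end{equation}
Draw a partition $\mathcal P_R$ for every value $R$ taken by some $\rho_h$.

\paragraph{Cells.} A level $h<k$ is \emph{open} at $x$ if
$\rho_h(x)\le\rho_{h+1}(x)/L$. Level $0$ is always open, and we declare level
$k$ open. Among the points at which $h$ is open, put $x$ and $x'$ in the same
\emph{cell} of level $h$ if, for every $i>h$, they have the same value $R$ of
$\rho_i$ and lie in the same part of $\mathcal P_R$. The only cell of level $k$
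is $X$.

Let $B$ be a cell of level $h<k$. Its points have the same open levels above
$h$. Let $h'$ be the lowest of these. Then $B$ lies in a single cell $B'$ of
level $h'$, its \emph{parent}. Let $R_B$ and $b_B$ be the values of $\rho_{h+1}$
and $\rho_{h'}$ on $B$. The levels strictly between $h$ and $h'$ are not open,
so
\begin{equation}\label{eq:window}
R_B\le b_B\le L^kR_B .
\end{equation}
Assign each $x\in B$ to a nearest point of $S_h$. For every landmark used, pick
the closest point assigned to it. The picked points form the set
$P_B\subseteq B$ of \emph{portals}. For $x\in B$ we have
$d(x,P_B)\le2r_h(x)\le2R_B/L$. If $R_B>0$, all landmarks used are within
$R_B/4<r_{h+1}(x)$ of $x$, so $|P_B|\le\Delta$. If $R_B=0$, then $B$ is a
singleton.

For a 1-Lipschitz $f$, let $f^B(x)=\min_{p\in P_B}\{f(p)+d(x,p)\}$. For the cell
of level $k$, let $f^X$ instead be the constant value of $f$ on $S_k$. These
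functions are 1-Lipschitz, $f^B=f$ on $P_B$, and $|f^B-f|\le4r_h$ on a cell of
level $h$. In particular, $f^B=f$ on cells of level $0$. Telescoping through the
cells that contain each point gives
\begin{equation}\label{eq:telescope}
\ip{f,\sigma}=\sum_B\ip{f^B-f^{B'},\sigma_B},
\end{equation}
where $\sigma_B$ is the restriction of $\sigma$ to $B$ and the sum runs over
cells of level below $k$. If $R_B=0$, then $b_B=0$ and the term vanishes. From
now on, $B$ ranges over the cells of level below $k$ with $R_B>0$.

A \emph{group} $\Gamma$ consists of the cells with a given parent $B'$ and a
given value $b_\Gamma$ of $b_B$. If $B'$ has level $h'$, their union is
$\{x\in B':\rho_{h'}(x)=b_\Gamma\}$, which we also denote by $\Gamma$.

\paragraph{The cost of cutting.} Fix an optimal transport plan $\pi$ between
$\sigma^+$ and $\sigma^-$. For a set $S$, let $W(S,t)$ be the cost of the pairs
of $\pi$ with both ends in $S$, plus $t$ times the mass of the pairs with
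exactly one end in $S$. Put $W_B=W(B,R_B/L)$ and $W_\Gamma=W(\Gamma,b_\Gamma)$.
We claim that
\begin{equation}\label{eq:cut}
\E\Big[\sum_BW_B+\sum_\Gamma W_\Gamma\Big]=O(k^2)\|\sigma\| .
\end{equation}
Consider a pair $x,x'$ at distance $\ell$. It lies inside at most $k$ cells and
$k$ groups. Fix $h$, and suppose that $x$ lies in a cell of level $h$ that does
not contain $x'$. The pair is charged $\rho_{h+1}(x)/L$, and one of three events
occurs.
\begin{enumerate}
\item For some $i>h$, $\rho_i(x)\ne\rho_i(x')$. The charge is at most
$\rho_i(x)$, so by \eqref{eq:round} its expectation on this event is $O(k\ell)$.
\item For some $i>h$, the partition $\mathcal P_{\rho_i(x)}$ separates the pair.
Given $\alpha$, this has probability at most $L\ell/\rho_i(x)$ for each $i$. The
expected charge is at most $k\ell$.
\item The values of $\rho_{h+1}$ agree, but $h$ is not open at $x'$. Then
$\rho_h(x)\le\rho_{h+1}(x)/L<\rho_h(x')$, and \eqref{eq:round} bounds the
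expected charge by $6\ell$.
\end{enumerate}
Now suppose that $x\in\Gamma$ and $x'\notin\Gamma$, where $\Gamma$ has parent
$B'$ of level $h'$. Either $\rho_{h'}(x)\ne\rho_{h'}(x')$, which is covered by
\eqref{eq:round}, or $x'\notin B'$. In the latter case $h'<k$ and
$b_\Gamma\le R_{B'}/L$, a charge that we have already bounded. Summing over
levels and over both ends proves \eqref{eq:cut}.

\paragraph{Compressing a cell.} Fix $o_B\in P_B$ and draw a random tree on $B$.
Let $U_B$ be $R_B|\sigma(B)|$ plus the cost of routing
$\sigma_B-\sigma(B)\mathbf 1_{o_B}$ on this tree. The flow on a tree edge is the
sum of $\sigma$ over a subtree, so $U_B$ is a sum of the form in
Lemma~\ref{lem:query}. We have
$\|\sigma_B-\sigma(B)\mathbf 1_{o_B}\|\le W(B,R_B)\le LW_B$ and
$R_B|\sigma(B)|\le LW_B$. Hence the expectation of $U_B$ over the tree is at
most $2L^2W_B$. By Markov's inequality, with probability at least $0.95$,
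\begin{equation}\label{eq:good}
\sum_BW_B+\sum_\Gamma W_\Gamma=O(k^2)\|\sigma\|,\qquad
U:=\sum_BU_B=O(k^2L^2)\|\sigma\| .
\end{equation}
We assume this from now on. Since $C_0$ is large,
$L^{k+1}U\le2^{J/4}\|\sigma\|$.

For a measure $\xi$ of total mass zero on $B$, define the seminorm
\[
\|\xi\|_B=\sup_{f\ \text{1-Lipschitz}}
\max\big\{|\ip{f^B,\xi}|,\,|\ip{f^{B'},\xi}|\big\}\le\|\xi\| .
\]
With $O(\Delta\varepsilon^{-2}\log(N/\varepsilon))$ queries, the clients can
find $\widehat U_B=(1\pm\varepsilon)U_B$ and a measure $\hat\sigma_B$ of total
mass $\sigma(B)$ such that
\begin{equation}\label{eq:sparse}
\|\hat\sigma_B-\sigma_B\|_B\le\varepsilon U_B .
\end{equation}
To do so, they compute $\sigma(B)$ exactly and sample edges $(a,b)$ of the tree
flow in proportion to their cost. They average the measures
$(\mathbf 1_a-\mathbf 1_b)/d(a,b)$, multiply by an estimate of the tree cost
with accuracy $\varepsilon/10$, and add $\sigma(B)\mathbf 1_{o_B}$.

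For \eqref{eq:sparse} it suffices that the sample means of the slopes
$(f^B(a)-f^B(b))/d(a,b)\in[-1,1]$ are uniformly within $\varepsilon/2$ of their
expectations, and likewise for $f^{B'}$. The function $f^B$ is determined by the
at most $\Delta$ numbers $f(p)$, $p\in P_B$. Consider the hyperplanes in this
parameter space on which two portals tie at some point of $B$. Add those on
which $f(p)+d(a,p)-f(p')-d(b,p')$ equals a multiple of $\varepsilon d(a,b)/10$
in $[-d(a,b),d(a,b)]$, for a tree edge $(a,b)$ and portals $p,p'$. These
$O(N\Delta^2/\varepsilon)$ hyperplanes have $(N/\varepsilon)^{O(\Delta)}$ sign
patterns. Within one pattern, every slope varies by at most $\varepsilon/10$.
The same holds for $f^{B'}$. Hoeffding's inequality and a union bound now give
\eqref{eq:sparse} for all cells with probability at least $0.99$.

Let $\nu_B$ minimize
\[
\|\hat\sigma_B-\nu\|_B+(R_B/L)\|\nu\|_1
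\]
over signed measures $\nu$ on $P_B$ of total mass $\sigma(B)$, and let $c_B$ be
the minimum. The choice $\nu=\sigma(B)\mathbf 1_{o_B}$ and \eqref{eq:window}
show that
\begin{equation}\label{eq:mass}
c_B\le2U_B,\qquad b_B\|\nu_B\|_1\le2L^{k+1}U_B .
\end{equation}
For a second choice, take the pairs of $\pi$ with exactly one end in $B$, and
move that end, with its sign, to a nearest portal. The resulting measure $\nu^*$
has total mass $\sigma(B)$ and satisfies $\|\sigma_B-\nu^*\|\le2W_B$ and
$(R_B/L)\|\nu^*\|_1\le W_B$. For measures supported on $P_B$ we have
$\|\cdot\|=\|\cdot\|_B$, since $f^B=f$ there. Thus
$\|\nu_B-\nu^*\|\le c_B+\varepsilon U_B+2W_B$, and
\begin{equation}\label{eq:close}
c_B\le3W_B+\varepsilon U_B,\qquad
\|\nu_B-\sigma_B\|\le7W_B+2\varepsilon U_B .
\end{equation}

\paragraph{The flat space.} The space $Y$ consists of a root $o$ and, for every
cell $B$, a point $\star_B$ and the points $(B,p)$ with $p\in P_B$. If $B_1,B_2$
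belong to the same group $\Gamma$, the distance between $(B_1,p_1)$ and
$(B_2,p_2)$ is $\min\{1,d(p_1,p_2)/b_\Gamma\}$. All other nonzero distances are
$1$. Define $\zeta(B,p)=b_B\nu_B(p)$ and $\zeta(\star_B)=c_B$, and choose
$\zeta(o)$ to make the total mass zero.

To bound $\|\zeta\|$ from below, take a 1-Lipschitz $f$ with
$\ip{f,\sigma}=\|\sigma\|$. Put $\psi(o)=0$, $\psi(\star_B)=2$ and
$\psi(B,p)=(f-f^{B'})(p)/b_B$. Then $|\psi|\le4$, and $\psi$ is $8$-Lipschitz on
$Y$. By \eqref{eq:telescope} and \eqref{eq:sparse},
\[
\|\sigma\|\le\sum_B\Big(2\|\sigma_B-\nu_B\|_B+\ip{f-f^{B'},\nu_B}\Big)
\le2\varepsilon U+\ip{\psi,\zeta}\le2\varepsilon U+8\|\zeta\| .
\]
To bound it from above, take a 1-Lipschitz $\psi$ on $Y$ with $\psi(o)=0$. On
the portals of a group $\Gamma$, the function $b_\Gamma\psi$ is 1-Lipschitz for
$d$ and bounded by $b_\Gamma$. Extend it to a function $\psi_\Gamma$ on $X$ with
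the same two properties. Its integral against the restriction of $\sigma$ to
$\Gamma$ is at most $W_\Gamma$. By \eqref{eq:close} and \eqref{eq:good},
\[
\ip{\psi,\zeta}\le\sum_B\big(c_B+\|\nu_B-\sigma_B\|\big)+\sum_\Gamma W_\Gamma
=O(k^2)\|\sigma\| .
\]
Therefore $\|\sigma\|/9\le\|\zeta\|\le O(k^2)\|\sigma\|$.

\paragraph{The flow and its sampler.} For each point $x\in Y$ belonging to a
cell $B$, give the arc with head $x$ and tail $o$, and its reverse, the masses
\[
U_B\Big(\frac{\zeta(x)^+}{\widehat U_B}+\frac1{|P_B|+1}\Big)
\quad\text{and}\quad
U_B\Big(\frac{\zeta(x)^-}{\widehat U_B}+\frac1{|P_B|+1}\Big).
\]
Both masses are zero if $U_B=0$. By \eqref{eq:mass},
$\|\dv F-\zeta\|=O(\varepsilon L^{k+1}U)$ and $|F|=O(L^{k+1}U)$. This proves the
stated bounds on $F$.

For an arc $e$ of $B$, the ratio $F_e/U_B$ lies between $1/(\Delta+1)$ and
$O(L^{k+1})$, and is known once $B$ has been compressed. Given weights $w$, one
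query on the concatenated vectors of all cells selects $B$ in proportion to
$U_B$ times the total weight of its arcs. Choose one of these arcs in proportion
to $w_e$, and accept it with probability proportional to $F_e/U_B$. This samples
from the required distribution in $O(\Delta L^{k+1})$ expected trials. Finally,
$|F|/U$ is the mean of $\sum_{e\text{ of }B}F_e/U_B\in[2,O(L^{k+1})]$ when $B$
is drawn in proportion to $U_B$. So $2^{O(J)}$ such draws and an estimate of $U$
determine $|F|$ within a factor $2$. \qed

\subsection{Technical lemmas for Theorem~\ref{thm:halving}}

We use the notation of Section~\ref{ssec:algorithm} and write $V=\cost F$ and
$W=\|\dv F\|$. Arcs have length at least $1$, and a walk visits $J$ non-root
nodes. Hence
\begin{equation}\label{eq:totals}
|F|\le V,\qquad \sum_p\mu_p\le2JV,\qquad \sum_pm_p(u,y)\le2JV .
\end{equation}
The right-hand side of \eqref{eq:softmin} is nondecreasing in the numbers
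$v_q+f_q$, and is 1-Lipschitz in them for the maximum norm.

\begin{lem}\label{lem:stable}
For every $v$, the function $f(\cdot;v)$ is $2J$-Lipschitz. If
$|v-v'|\le\epsilon\tau$, then replacing $v$ by $v'$ changes each transition
probability by a factor of at most $e^{4\epsilon}$, and each $K(p\mid x;v)$ by a
factor of at most $e^{4J\epsilon}$.
\end{lem}

\begin{proof}
The function $\log\omega_j(z\mid\cdot)$ is $2/\tau_j$-Lipschitz, so each level
of \eqref{eq:softmin} adds at most $2$ to the Lipschitz constant. For the second
claim, $f_q$ changes by at most
$\epsilon(\tau_0+\dots+\tau_{j-1})\le\epsilon\tau_j$ at a node $q$ of level $j$.
The exponent in \eqref{eq:transition} therefore changes by at most $4\epsilon$.
\end{proof}

The next lemma uses the fact that the two ends of a short arc follow almost the
same walk.

\begin{lem}\label{lem:dipole}
For $\|y\|_\infty\le1$ we have $\tau_p|g_p|\le18Jm_p$. The derivative of $g$
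along any direction with $|\dot u|\le\tau$ and $\|\dot y\|_\infty\le1$ satisfies
$\tau_p|\dot g_p|=O(J^2)m_p$.
\end{lem}

\begin{proof}
Fix an arc of length $\ell$. Mark its head and tail particles by the
superscripts $\mathsf h$ and $\mathsf t$, and put
$\theta_p=\min\{\ell,\tau_p\}$. Since
$|v^{\mathsf h}-v^{\mathsf t}|\le\ell$, induction on the level gives
$|f_q^{\mathsf h}-f_q^{\mathsf t}|\le3J\ell$ at every node. By
\eqref{eq:transition}, the logarithms of the two probabilities of a transition
into level $j$ differ by at most $(2+1+6J)\ell/\tau_j\le9J\ell/\tau_j$. Summing
over the path to $p$, the quantity
$\Lambda_p=\log(K^{\mathsf h}(p)/K^{\mathsf t}(p))$ satisfies
$|\Lambda_p|\le18J\ell/\tau_p$. Hence
\begin{equation}\label{eq:difference}
\tau_p|K^{\mathsf h}(p)-K^{\mathsf t}(p)|
\le18J\theta_p\big(K^{\mathsf h}(p)+K^{\mathsf t}(p)\big).
\end{equation}
Summing over arcs proves the first claim.

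The same argument proves \eqref{eq:difference} for the visiting probabilities
$K_q(p)$ of walks started at any ancestor $q$ of $p$. We have
$\dot f_q=\sum_pK_q(p)\dot v_p$, summed over the nodes below $q$, and
$\dot v_p=\dot u_p\pm2\gamma\theta_py_p\dot y_p$. Therefore
\[
|\dot f_q^{\mathsf h}-\dot f_q^{\mathsf t}|
\le\sum_p\tau_p|K_q^{\mathsf h}(p)-K_q^{\mathsf t}(p)|+4\gamma J\ell
=O(J^2\ell).
\]
By \eqref{eq:transition}, $|\dot\Lambda_p|=O(J^2\ell/\tau_p)$.
Lemma~\ref{lem:stable} gives $|\dot K|=O(J)K$ for both particles. At the node
$p$,
\[
\dot K^{\mathsf h}-\dot K^{\mathsf t}
=(K^{\mathsf h}-K^{\mathsf t})\frac{\dot K^{\mathsf t}}{K^{\mathsf t}}
+K^{\mathsf h}\dot\Lambda_p .
\]
This is $O(J^2\ell/\tau_p)(K^{\mathsf h}+K^{\mathsf t})$ by the right-hand side,
and $O(J)(K^{\mathsf h}+K^{\mathsf t})$ by the left-hand side. So it is
$O(J^2\theta_p/\tau_p)(K^{\mathsf h}+K^{\mathsf t})$, and summing over arcs
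proves the second claim.
\end{proof}

\begin{lem}\label{lem:convex}
For every $u$, the function $G(u,\cdot)$ is convex on $\{\|y\|_\infty\le1\}$.
Moreover, $G(0,y)\ge0$ and $G(u,y)\le2JW+2JV\|y\|_\infty^2$.
\end{lem}

\begin{proof}
Let $H$ be the Hessian of $f(x;\cdot)$, so that
$H_{pq}=\partial K(p)/\partial v_q$. Lemma~\ref{lem:stable} gives
$\sum_q|H_{pq}|\tau_q\le4JK(p)$. By symmetry of $H$ and the inequality
$2|\xi_p\xi_q|\le\xi_p^2\tau_q/\tau_p+\xi_q^2\tau_p/\tau_q$,
\[
|\xi^\top H\xi|\le4J\sum_pK(p)\xi_p^2/\tau_p .
\]
Apply this to each particle with $\xi_p=2\gamma s_i\theta_{ip}y_p\dot y_p$, and
use $\theta_{ip}^2/\tau_p\le\theta_{ip}$. The second derivative of $G$ in the
direction $\dot y$ is then at least
$(2\gamma-16J\gamma^2)\sum_pm_p\dot y_p^2\ge0$.

Since $f(x;0)=0$ and $f$ is nondecreasing in $v$, every term of $G(0,y)$ is
nonnegative. Finally, $G(u,0)=\ip{f(\cdot;u),\dv F}\le2JW$, and the tilt changes
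the value of $f$ for particle $i$ by at most $J\gamma\ell_i\|y\|_\infty^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:halving}}

\paragraph{The inner loop.} All vectors $v^i$ used in step $t$ satisfy
$|v^i-u^{t-1}|\le2\gamma\tau$. By Lemma~\ref{lem:stable}, the corresponding
values of $m_p$ are within a factor $2$ of each other. Let $Z_p(y)$ be
coordinate $p$ of the argument of $\clip$ in $\Psi_t$. Along a direction with
$\|\dot y\|_\infty\le1$, Lemmas~\ref{lem:stable} and \ref{lem:dipole} give
\[
|\dot Z_p|\le O(J^2\eta/\gamma)+O(J\gamma)|Z_p| .
\]
This is $O(1/J)$ where $|Z_p|\le1$, and $\clip Z_p$ is locally constant
elsewhere. So $\Psi_t$ is a $\frac12$-contraction in the maximum norm. Accurate
estimates perturb it by $O(\delta)$. After $2J^3$ iterations we therefore have
$\|y^t-\Psi_t(y^t)\|_\infty=O(\delta)$. Accounting also for the estimate used in
$Q^t$,
\begin{equation}\label{eq:fixed}
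\|y^t-y^*\|_\infty=O(\delta),\qquad\text{where }\
y^*=\clip\frac{Q^t}{2\gamma m(u^t,y^t)} .
\end{equation}

\paragraph{Energy.} Define
\[
\mathcal E_t=\max_{\|y\|_\infty\le1}\big\{\ip{Q^t,y}-G(u^t,y)\big\}.
\]
By Lemma~\ref{lem:convex}, $\mathcal E_0\le0$ and the function being maximized
is concave. Its gradient at $y^t$ is $Q^t-2\gamma my^t$, where $m=m(u^t,y^t)$.
The definition of $y^*$ gives $\ip{Q^t-2\gamma my^*,\,y-y^*}\le0$ for every
feasible $y$. Lemma~\ref{lem:dipole} and \eqref{eq:totals} give
$\|Q^t\|_1\le TV$ and $\|2\gamma m\|_1\le V$. Concavity and \eqref{eq:fixed} now
show that $y^t$ is nearly optimal:
\[
\mathcal E_t\le\ip{Q^t,y^t}-G(u^t,y^t)+O(\delta TV).
\]
By the fundamental theorem of calculus,
\[
G(u^t,y^t)-G(u^{t-1},y^t)=\ip{\eta\tau\bar g^t(y^t),y^t}
=\ip{Q^t-Q^{t-1},y^t}+O(\delta V).
\]
Combining the two displays,
\[
\mathcal E_t\le\ip{Q^{t-1},y^t}-G(u^{t-1},y^t)+O(\delta TV)
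\le\mathcal E_{t-1}+O(\delta TV).
\]
Thus $\mathcal E_T\le O(\delta T^2V)$.

\paragraph{Cost.} Take $y=\operatorname{sign}(Q^T)/(8\kappa)$ in the definition
of $\mathcal E_T$. Lemma~\ref{lem:convex} gives
\[
\frac{\|Q^T\|_1}{8\kappa}\le\mathcal E_T+2JW+\frac{2JV}{64\kappa^2}.
\]
Consequently,
\[
\sum_p3A\tau_p|\phi_p|=\frac\kappa J\|Q^T\|_1
\le16\kappa^2W+\frac V4+O(\kappa^2T^2\delta V).
\]
By \eqref{eq:totals}, the masses $\delta\mu_p$ add at most $2^{O(J)}\delta V$ to
the cost. Since $T,A,\kappa\le2^{O(J)}$ and $\delta=e^{-J^3}$, the error terms
sum to less than $V/4$. This proves the first inequality.

\paragraph{Divergence.} For a vector $\xi$, put
$\partial\xi=\sum_p\xi_p(\mathbf 1_{z_p}-\mathbf 1_{z_{\bar p}})$. The sum
telescopes along each walk, and $\sum_iF_is_i=0$. Hence
\[
\partial g(u,y)=\sum_iF_is_i\,\E\,\mathbf 1_{z(i)},
\]
where $z(i)$ is the location of the leaf reached by particle $i$. Every vector
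$v^i$ used by the algorithm satisfies $|v^i|\le T\tau$. By
Lemma~\ref{lem:stable}, the walk of particle $i$ visits a node of level $j$
located farther than $A\tau_j$ from $x_i$ with probability at most
$e^{4T}Ne^{-A}=\delta$. The root is always within $A\tau_J=2^{J-1}$ of $x_i$.

Except with probability $J\delta$, therefore, every step of the walk satisfies
$d(z_p,z_{\bar p})\le3A\tau_p$, and $z(i)=x_i$ because $A\tau_0<1$. So after
deleting the coordinates of $g$ with $d(z_p,z_{\bar p})>3A\tau_p$, we have
$\|\partial g-\dv F\|\le2^{O(J)}\delta V$. The same holds for the average of the
exact vectors $\bar g^t(y^t)$ over $t$. By accuracy and \eqref{eq:totals},
replacing this average by $\phi$ adds an error of at most $6AJ\delta V$. The
masses $\delta\mu_p$ cancel in $\dv F'$. The total error is
$2^{O(J)}\delta V\le\sqrt\delta\,V$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

We store approximations to the numbers $f_p$ and sample exactly from the
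distributions that these approximations define. This makes the errors add up
over time rather than multiply. Until the last step of the proof, every
empirical mean uses $\lceil\delta^{-5}\rceil$ fresh samples. By Hoeffding's
inequality, its error is at most $\delta^2$ times the range of the samples,
except with probability $2e^{-2/\delta}$. There are at most
$N^{O(J)}\delta^{-O(1)}$ such means, and $\log N\le2^J$. So all of them meet
this bound with probability at least $1-\delta$.

\paragraph{Values and downward samples.} We construct numbers $\hat f^t_p(x)$
that approximate $f_p(x;u^t)$, starting from $\hat f^0=0$. For $p$ of level
$j+1$, let $\mathcal D^t_{p,x}$ be the distribution on its children $q$
proportional to
\[
\omega_j(z_q\mid x)\,e^{-(u^t_q+\hat f^t_q(x))/\tau_j}.
\]
For a vector $v$ with $|v-u^t|\le2\gamma\tau$, put $\hat f_p(x;v)=0$ at the
leaves. At the other nodes, put
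\begin{equation}\label{eq:increment}
\hat f_p(x;v)=\hat f^t_p(x)-\tau_j\log\widehat\E_{q\sim\mathcal D^t_{p,x}}
\exp\Big(-\frac{v_q-u^t_q+\hat f_q(x;v)-\hat f^t_q(x)}{\tau_j}\Big),
\end{equation}
where $\widehat\E$ is an empirical mean. Set
$\hat f^{t+1}_p(x)=\hat f_p(x;u^{t+1})$.

Induction on the level gives
$|\hat f_q(x;v)-\hat f^t_q(x)|\le2\gamma\tau_q$, whatever the samples are. The
exponentials in \eqref{eq:increment} therefore lie in
$[e^{-4\gamma},e^{4\gamma}]$. For $v=u^{t+1}$, they are proportional to the
density of $\mathcal D^{t+1}_{p,x}$ with respect to $\mathcal D^t_{p,x}$. So we
can sample from the former by rejection from the latter, with constant
acceptance probability. The distribution $\mathcal D^0_{p,x}$ is known.

If $\widehat\E$ were an exact expectation, the increment in \eqref{eq:increment}
would equal the increment of the right-hand side of \eqref{eq:softmin},
evaluated with $\hat f$ at the children. By induction on $t$, the numbers
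$\hat f$ therefore satisfy \eqref{eq:softmin} at each node up to an additive
$O(T\delta^2\tau_j)$. Summing these residuals over the levels gives
\begin{equation}\label{eq:value-error}
|\hat f_p(x;v)-f_p(x;v)|=O(T\delta^2\tau_p).
\end{equation}

\paragraph{Upward samples.} Let $\widehat K(p\mid x;v)$ be the product of the
expressions \eqref{eq:transition} along the path to $p$, with $\hat f$ in place
of $f$. Define $\widehat K^t(p\mid x)$ in the same way from $u^t$ and
$\hat f^t$. By \eqref{eq:value-error}, $\widehat K=(1\pm O(JT\delta^2))K$. The
ratio $\widehat K(p\mid x;v)/\widehat K^t(p\mid x)$ lies in
$[e^{-8J\gamma},e^{8J\gamma}]\subseteq[\frac12,2]$, and it is determined by
$O(J)$ stored numbers.

Let $\mathcal U^t_p$ be the distribution on particles proportional to
$F_i\widehat K^t(p\mid x_i)$, and let $\mu^t_p$ be its normalizing constant, so
that $\mu^0_p=\mu_p$. To sample from $\mathcal U^0_p$, call the sampler for $F$
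with the known weights $K(p\mid a_e;0)+K(p\mid b_e;0)$, and choose an end of the
returned arc in proportion to its term. To sample from $\mathcal U^{t+1}_p$, use
rejection from $\mathcal U^t_p$. The acceptance probability is at least $1/4$.

\paragraph{The estimates.} Consider a pair $(u,y)$ needed in step $t+1$. For
$i\sim\mathcal U^t_p$, put
$\varrho_i=\widehat K(p\mid x_i;v^i)/\widehat K^t(p\mid x_i)$. The empirical
means of $\theta_{ip}\varrho_i$ and $\tau_ps_i\varrho_i$ estimate
$m_p/\mu^t_p$ and $\tau_pg_p/\mu^t_p$ within $2^{O(J)}\delta^2\tau_p$. Since
$\ell_i\ge1$ and $\tau_p\le2^J$, we have $\tau_p\mu^t_p\le2^{J+2}m_p$. The errors
are thus at most $2^{O(J)}\delta^2m_p/\mu^t_p$. We replace the integral in
$\bar g^{t+1}$ by an average over $\lceil\delta^{-2}\rceil$ equally spaced
points. By Lemma~\ref{lem:dipole}, this adds an error of the same order.

The empirical mean of $\widehat K^{t+1}(p\mid x_i)/\widehat K^t(p\mid x_i)$
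estimates $\mu^{t+1}_p/\mu^t_p$ within a factor $1\pm O(\delta^2)$. The product
of these estimates for the earlier steps gives $\mu^t_p/\mu_p$ within a factor
$1\pm O(T\delta^2)$. Since $\tau_p|g_p|\le18Jm_p$ and
$2^{O(J)}\delta^2\le\delta$, we obtain accurate estimates, expressed in units of
$\mu_p$. This unit need not be known: it cancels in coordinate $p$ of
$\Psi_{t+1}$ if we store $Q^t_p/\mu_p$.

\paragraph{Counting calls.} Each stored number and each sample requests
$\delta^{-O(1)}$ other numbers or samples. Samples from $\mathcal D^t$ and
$\mathcal U^t$ depend only on steps up to $t$. One inner iteration lengthens a
chain of requests by $O(J)$, through the levels of \eqref{eq:increment}. There
are $O(TJ^3)$ inner iterations, so all chains have length $O(TJ^4)$. Hence
$\phi_p/\mu_p$ can be computed for any node $p$ with
$\delta^{-O(TJ^4)}=e^{O(TJ^7)}$ calls.

\paragraph{Access to the new flow.} For an arc $e$ of $F'$, let $p(e)$ be its
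node. All the ratios used above are at most $2$, so
\[
\delta\le F'_e/\mu_{p(e)}\le e^{O(T)} .
\]
Given weights $w$, draw a pair $(i,e)$ in proportion to
$F_iK(p(e)\mid x_i;0)\,w_e$. This takes one call to the sampler for $F$, since
all factors other than $F_i$ are known. The marginal law of $e$ is proportional
to $w_e\mu_{p(e)}$. Accepting $e$ with probability proportional to
$F'_e/\mu_{p(e)}$ gives a sampler for $F'$ with acceptance probability at least
$\delta e^{-O(T)}$.

To estimate the cost, draw a particle $i$ with probability $F_i\ell_i/(2V)$, and
draw a walk for $(x_i,0)$. The random variable
\[
\frac2{\ell_i}\sum_{e:\ p(e)\text{ is visited}}
d(a_e,b_e)\frac{F'_e}{\mu_{p(e)}}
\]
has mean $\cost F'/V$ and is at most $e^{O(T+J)}$. Averaging
$e^{O(T+J^3)}$ copies gives the required accuracy. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

An equality test handles the case $\sigma=0$. Suppose first that $k\le\log N$.
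Apply Theorem~\ref{thm:reduction} to obtain $J$, $Y$ and $F$, and put $M=|F|$.
Multiply all distances in $Y$ by $2^{J-1}$, and let $W$ be the norm of $\dv F$
in the rescaled metric. Choose a maximal 1-separated subset containing the root,
and move every other point to a point of this subset at distance less than $1$.
The resulting flow $F_0$ has the same sampler as $F$. It satisfies
$\cost F_0=2^{J-1}M$ and $\big|\|\dv F_0\|-W\big|\le M$.

Apply Algorithm~\ref{algo:halve} $J$ times to obtain $F_1,\dots,F_J$, using
$2kN+1$ as the bound on the number of points and
\[
T=\Big\lceil\frac{\log N}{kJ^8}\Big\rceil .
\]
The assumptions of Section~\ref{ssec:algorithm} hold because $C_0$ is large, and
$\kappa=O(kJ^{14})$. All estimates are accurate with probability at least
$1-J\delta$.

Since $\|\dv F_i\|\le\cost F_i$, Theorem~\ref{thm:halving} shows that each
application multiplies the cost by at most $17\kappa^2\le2^{O(J)}$. All costs
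are therefore at most $2^{O(J^2)}M$. The divergence moves by at most
$J\sqrt\delta\,2^{O(J^2)}M\le M$ in total, so every $\|\dv F_i\|$ is within $2M$
of $W$. Iterating the first inequality of Theorem~\ref{thm:halving} gives
\[
W-2M\le\cost F_J\le M+32\kappa^2(W+2M).
\]
The ratio $\cost F_J/M$ is $2^{J-1}$ times the product of the $J$ successive
cost ratios. Each of these is at most $2^{O(J)}$ and is estimated within
$\pm\delta$ by Theorem~\ref{thm:local}. This determines $\cost F_J/M$ within
$\pm1$.

By Theorem~\ref{thm:reduction}, $M\le2^{J/2}\|\sigma\|$ and
$2^{J-1}\|\sigma\|/10\le W\le O(k^2)2^{J-1}\|\sigma\|$. In particular,
$M\le W/10$. Multiply the estimate of $\cost F_J/M$ by the estimate of $M$, by
$2^{1-J}/n$, and by a suitable absolute constant. The result satisfies
\[
\W\le\widehat{\mathcal W}\le O(k^2\kappa^2)\,\W=(k\log\log N)^{O(1)}\,\W .
\]

Composing the $J$ samplers takes $e^{O(TJ^8)}=N^{O(1/k)}e^{O(J^8)}$ calls to the
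sampler for $F$. By Theorem~\ref{thm:reduction}, the total number of queries is
at most some $\mathcal Q$ of the same form. Run each query by
Lemma~\ref{lem:query} with $\beta=2^{-O(J)}/(100\mathcal Q)$. The sampled
indices can then be coupled with exact samples so that all of them agree with
probability at least $0.99$. The protocol succeeds with probability greater than
$2/3$ and uses $N^{O(1/k)}e^{O(J^8)}(\log2n)^{O(1)}$ bits. We stop it if it ever
exceeds this budget.

To obtain the factor $N^{1/k}$, replace $k$ by a sufficiently large constant
multiple of itself. If this multiple exceeds $\log N$, then $e^\lambda\ge N$ for
large $C$, and one client can send its entire count vector. \qed

\subsection{Proof of Corollary~\ref{cor:euclid}}

The clients apply a shared random linear map into $O(\log n)$ dimensions. With
probability at least $0.99$, it multiplies every distance among the $2n$ records
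and the origin by a factor between $1$ and $2$ \citep{JL84}. They round the
images to a fixed $\epsilon$-net of the ball of radius $2$, where
$\epsilon=(\log n)^{-a-1}$. Such a net exists with
$N=(O(1/\epsilon))^{O(\log n)}=n^{O(\log\log n)}$ points, and rounding changes
the Wasserstein distance by at most $2\epsilon$.

Apply Theorem~\ref{thm:main} to the net with $k=\lceil\log\log n\rceil^2$, take
the median of a constant number of runs, and add $2\epsilon$. Then
$\lambda=(\log\log n)^{O(1)}$, the communication is $n^{O(1/\log\log n)}$, and
the additive error is $O(\lambda\epsilon)\le(\log n)^{-a}$. If distinct records
are at least $(\log n)^{-a}$ apart, rounding changes each nonzero distance by a
factor $1\pm o(1)$. In that case we double the median instead of adding
$2\epsilon$. \qed

\end{document}
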